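# Room Variables versus Hall Inequalities: The Partial Transversal Polytope with Few Eligible Rooms per Course

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sets of courses that can be seated simultaneously span the partial transversal polytope. It can be described with one variable per eligible course/room pair and few inequalities, or with no room variables and exponentially many Hall inequalities. We study the formulations in between. Suppose that each of the $n$ courses has at most $q$ eligible rooms, where $q$ is fixed, and that each of the $m$ rooms has a course which fits nowhere else. For every such instance and every budget of $M\ge4^qn^2$ inequalities, we determine the least number of auxiliary variables in an exact linear formulation, up to a factor $O(\log^{7/2}n)$ and an additive term $m$. In this sense, nothing beats partitioning the courses into blocks with at most $\log M$ rooms and writing Hall's conditions for each block. For $q=2$ the factor drops to $O(\log\log M)$. We also give instances in which a fifth of the room variables must be kept unless the number of inequalities is exponential.

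**Keywords:** extended formulations; partial transversal polytope; university course timetabling

## 1 Introduction

A course timetable must leave enough suitable rooms in every period. The direct way to ensure this in an integer program is to assign the rooms explicitly, which takes many variables. Lach and Lübbecke [12] remove these variables. Their first stage only chooses periods, and it guarantees a room assignment by including all facets of the partial transversal polytope. On their instances there are few facets, and the gain in running time is large. They also observe that $m$ rooms can give rise to $2^m-1$ facets.

For such instances one would like a compromise which removes most of the room variables and adds a moderate number of inequalities. The remaining variables need not have any meaning in terms of rooms, so the possibilities are hard to survey. This paper asks how good such a compromise can be.

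### 1.1 Our Contribution

Let $\operatorname{aux}(G,M)$ be the least number of auxiliary variables with which $M$ inequalities describe the partial transversal polytope of the eligibility graph $G$ exactly. We compare it with a combinatorial quantity. Partition the courses that have a choice of rooms into blocks, each using at most $s$ rooms, and add up the numbers of rooms used by the blocks. Let $\operatorname{blk}(G,s)$ be the smallest possible sum.

Assume that each of the $n$ courses has at most $q$ eligible rooms, and that each of the $m$ rooms is the only eligible room of some course. For all $M\ge4^qn^2$ we prove (Theorem 5)

$$\Omega\!\left(\frac{\operatorname{blk}(G,\log M)}{\log^{7/2}n}\right)-m\ \le\ \operatorname{aux}(G,M)\ \le\ O\big(\operatorname{blk}(G,\log M)\big),$$

with constants that depend only on $q$. This holds instance by instance, from polynomial to exponential $M$, and for formulations with arbitrary real coefficients. For $q=2$, a different proof replaces $\log^{7/2}n$ by $\log\log M$ (Theorem 7).

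There are two consequences for the approach of [12].

- Let $N$ courses have a choice of rooms, where $m\le N\le m^q$, and let $4^qn^2\le M\le2^m$. The worst case of $\operatorname{aux}(G,M)+m$ is $\min\{N,\ m^q/(\log M)^{q-1}\}$, up to polylogarithmic factors in $m$ (Corollary 8).
- There are instances with $N=\Theta(m)$ two-room courses for which every exact formulation with at most $2^{\varepsilon m}$ inequalities has at least $N/5$ auxiliary variables (Corollary 9). Here $\varepsilon>0$ is a constant. The explicit room assignment needs only $N$ auxiliary variables, and Hall's conditions need none.

### 1.2 Related Work

Sørensen and Dahms [16] use a two-stage decomposition for school timetabling. Burke et al. [3] reduce the number of room variables by merging rooms. These works are mainly computational.

Lower bounds for extended formulations usually count inequalities and leave the dimension free. This includes the bounds of Aprile et al. [1] for bipartite stable set polytopes, and those of Pelleriti and Pokutta for spanning trees [14] and explicit matroids [15]. Other work forbids auxiliary variables [10] or counts the integer ones [8].

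Closest to our question are Conforti, Di Summa, and Faenza [6]. They show that a polynomial-size formulation of the convex hull of two polytopes can need linearly many additional variables. Their tool is that $M$ inequalities with $k$ auxiliary variables project to at most $(M+1)^{k+1}$ facets. Our polytopes have at most $2^m+2n$ facets, so for $M\ge n$ this cannot give more than $O(1+m/\log M)$. In the situation of Corollary 9, that is a constant. We know of no earlier instance-wise determination of the trade-off for these polytopes.

Several of our tools are borrowed. We start from Yannakakis' factorization [17]. We use Chang's lemma [5] with the entropy proof of [9]. Entropy bounds of this type were applied to the factors of a linear program by Chan et al. [4]. Lemma 10 combines maximum-volume row selection [13] with randomized rounding, and it is a relative of the covering estimates in [2]. The count in Lemma 6 is in the spirit of Karger-type bounds on the number of light codewords [11].

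## 2 Formulations and Decomposition

### 2.1 The Two Extreme Formulations

Let $G=(\mathcal C\cup\mathcal R,E)$ be the bipartite graph of eligible course/room pairs, with $n=|\mathcal C|$ and $m=|\mathcal R|$. Several periods are covered by taking the disjoint union of their graphs. Write $\Gamma(U)$ for the set of rooms eligible for some course in $U$. For $B\subseteq\mathcal R$ let $\Gamma^{-1}(B)=\{c\in\mathcal C:\Gamma(c)\subseteq B\}$.

Throughout, $1\le|\Gamma(c)|\le q$ for all courses, where $q\ge2$ is fixed. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $q$. We write $\log$ for the binary logarithm and $[\,\cdot\,]$ for the 0/1 value of a statement.

The partial transversal polytope $P(G)\subseteq\mathbb R^{\mathcal C}$ is the convex hull of the incidence vectors of the matchable sets of courses. Since the bipartite matching polytope is integral, $P(G)$ is the projection of

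$$x_c=\sum_{r\in\Gamma(c)}x_{c,r}\le1\quad\forall c,\qquad \sum_{c:\,r\in\Gamma(c)}x_{c,r}\le1\quad\forall r,\qquad x_{c,r}\ge0 .\tag{1}$$

Using the equations to eliminate one variable per course leaves $|E|-n$ auxiliary variables. The description without auxiliary variables is

$$x(\Gamma^{-1}(B))\le|B|\quad\forall B\subseteq\mathcal R,\qquad 0\le x\le1 .\tag{2}$$

**Definition (Formulation)** A *$(k,M)$-formulation* is a polyhedron in $\mathbb R^{\mathcal C}\times\mathbb R^k$ whose projection to $\mathbb R^{\mathcal C}$ is $P(G)$, and which is given by at most $M$ inequalities and any number of equations. The least $k$ for which one exists is $\operatorname{aux}(G,M)$.

### 2.2 Decomposition into Blocks

Call a course *flexible* if it has at least two eligible rooms. Let $\mathcal D$ be the set of flexible courses. We assume $\mathcal D\neq\emptyset$.

**Definition (Block number)** For $s\ge q$, let $\operatorname{blk}(G,s)$ be the minimum of $\sum_i|\Gamma(U_i)|$ over all partitions of $\mathcal D$ into *blocks* $U_i$ with $|\Gamma(U_i)|\le s$.

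**Lemma 1 (The block formulation)** *For $s\ge q$ there is a formulation with $\operatorname{blk}(G,s)$ auxiliary variables and at most $n2^{s+1}$ inequalities.*

**Proof:** Take an optimal partition. For $r\in\Gamma(U_i)$ let $y_{i,r}$ be the share of room $r$ given to block $i$. Besides $0\le x\le1$, require

$$x(U_i\cap\Gamma^{-1}(B))\le\sum_{r\in B}y_{i,r}\qquad\forall i,\ \ \emptyset\ne B\subseteq\Gamma(U_i),\tag{3}$$

$$x(\Gamma^{-1}(\{r\}))+\sum_{i:\,r\in\Gamma(U_i)}y_{i,r}\le1\qquad\forall r\in\mathcal R .\tag{4}$$

The singletons $B$ give $y\ge0$. By the supply-demand theorem [7], (3) then says that the amounts $x_c$, $c\in U_i$, can be split among eligible rooms with load at most $y_{i,r}$ on room $r$. Hence the system has the same projection as (1). It has at most $|\mathcal D|(2^s-1)+m+2n$ inequalities. We may omit (4) for rooms without any eligible course, which leaves at most $qn$ of these constraints. The bound follows from $q+1\le2^s$. □

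**Lemma 2 (Changing the block size)** *For $q\le s\le s'$ we have $\operatorname{blk}(G,s)\le(3qs'/s)^{q-1}\operatorname{blk}(G,s')$.*

**Proof:** Consider a block with at most $s'$ rooms. Split these rooms into $g\le3qs'/s$ groups of size at most $\lfloor s/q\rfloor$. Sort the courses of the block by the set of groups which their rooms meet. Each class uses at most $s$ rooms, and each room is used by at most $g^{q-1}$ classes. □

## 3 Lower Bounds

**Definition (Anchored instance)** The graph $G$ is *anchored* if for every room $r$ there is a course $c_r$ with $\Gamma(c_r)=\{r\}$.

We show that a formulation of an anchored instance with few variables yields a cheap partition into blocks.

### 3.1 Factorization

The number of inequalities bounds the number of terms in a factorization of the slacks. The number of auxiliary variables bounds a linear dimension.

**Lemma 3 (Factorization of Hall's conditions)** *Let $G$ be anchored and have a $(k,M)$-formulation. There are at most $M$ pairs of nonzero, nonnegative functions $a_j,b_j$ with $\max b_j=1$ such that*

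$$\sum_j a_j(B)\,b_j(c,r)=[r\in B]-[\Gamma(c)\subseteq B]\qquad\forall B\subseteq\mathcal R,\ c\in\mathcal D,\ r\in\Gamma(c).\tag{5}$$

*Moreover, the vectors $\big(b_j(c,r)-b_j(c,r')\big)_{c\in\mathcal D;\ r,r'\in\Gamma(c)}$ span a space of dimension less than $k+m$.*

**Proof:** Let $x^0$ be the incidence vector of $\{c_r:r\in\mathcal R\}$. Let $x^{c,r}=x^0-e_{c_r}+e_c$, which gives room $r$ to course $c$. All these points lie in $P(G)$. The inequality for $B$ in (2) is tight at $x^0$, and its slack at $x^{c,r}$ is the right-hand side of (5).

Let $Q$ be the formulation, and let $\sigma_j$ be the slack of its $j$-th inequality. The maximum of $x(\Gamma^{-1}(B))$ over $Q$ is $|B|$. Linear programming duality therefore gives numbers $a_j(B)\ge0$ with

$$|B|-x(\Gamma^{-1}(B))=\sum_ja_j(B)\,\sigma_j\qquad\text{on }Q .$$

Fix a preimage $p^{c,r}\in Q$ of each $x^{c,r}$, and put $b_j(c,r)=\sigma_j(p^{c,r})$. Discard the zero terms and rescale the others. This proves (5).

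The $x$-part of $p^{c,r}-p^{c,r'}$ is $e_{c_{r'}}-e_{c_r}$. So these differences lie in a space of dimension at most $k+m-1$. The $j$-th vector in the statement lists the values of a linear functional on these differences. This gives the bound on the dimension. □

### 3.2 A Bounded Number of Eligible Rooms

The right-hand side of (5) correlates with the parity of $|\Gamma(c)\cap B|$. A function $a_j$ can correlate with the parities of many courses only if these courses share few rooms, or if the mean of $a_j$ is very small. The second case would occur if there were very many essentially different vectors $b_j$. The dimension bound limits their number.

**Lemma 4 (A dense block)** *Let $G$ be anchored and have a $(k,M)$-formulation, where $M\ge n$. Every nonempty $U\subseteq\mathcal D$ contains a nonempty set $U'$ with*

$$|\Gamma(U')|=O(\log M)\qquad\text{and}\qquad\frac{|\Gamma(U')|}{|U'|}=O\!\left(\frac{(k+m)\log^{5/2}n}{|U|}\right).$$

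**Proof:** Put $d=k+m$ and $N=|U|$, and let

$$\eta=2^{-q-2},\qquad T=2qn/\eta,\qquad L=\sqrt{\ln(2qn)},\qquad s'=2q\eta^{-2}\ln(2qnM/\eta).$$

Note that $q\le s'=O(\log M)$. Let $\kappa$ be the maximum of $|U'|/|\Gamma(U')|$ over all nonempty $U'\subseteq U$ with $|\Gamma(U')|\le s'$. We must show that $N=O(\kappa d\log^{5/2}n)$.

*Step 1: Parities.* Take the factorization of Lemma 3. For each $c\in U$ fix a room $r_c\in\Gamma(c)$. Define

$$g_j(c)=b_j(c,r_c),\qquad v_j(c,r)=b_j(c,r_c)-b_j(c,r).$$

The vectors $v_j$ have at most $qn$ coordinates and span a space $V$ of dimension at most $d$.

For any $B$ and $c$, the right-hand side of (5) vanishes for some $r\in\Gamma(c)$. Choosing $B$ with $a_j(B)>0$ shows that $\min_r b_j(c,r)=0$. Hence

$$g_j(c)=\max_{r\in\Gamma(c)}v_j(c,r).\tag{6}$$

From now on $B$ is a uniformly random subset of $\mathcal R$, and $\alpha_j=\mathbb E\,a_j$. Equation (5) gives

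$$\sum_j\alpha_jg_j(c)\le\tfrac12,\qquad\sum_j\alpha_j|v_j(c,r)|\le1,\qquad\sum_ja_j(B)\le qn\quad\forall B .\tag{7}$$

For the last inequality, sum (5) over all $(c,r)$ and use $\max b_j=1$.

Let $\chi_c(B)=-(-1)^{|\Gamma(c)\setminus B|}$. Since $c$ is flexible, $\mathbb E\big(\chi_c\,[r_c\in B]\big)=0$. Multiplying (5) by $\chi_c$ and taking expectations yields

$$\sum_jg_j(c)\,\mathbb E(a_j\chi_c)=2^{-|\Gamma(c)|}\ge4\eta .\tag{8}$$

*Step 2: Short descriptions of level sets.* Apply Lemma 10 of the appendix to $V$. It gives a set $Y$ of at most $2d$ coordinates and a linear map $\Lambda$. For a threshold $\tau\in\{1/T,2/T,\dots,1\}$ put $\theta=\eta\tau/(2L)$. For each $j$ we obtain a vector $z_j\in\mathbb Z^Y$, depending on $\tau$, with

$$\|z_j\|_1\le2\,\|v_j|_Y\|_1/\theta,\qquad\|v_j-\theta\Lambda z_j\|_\infty\le\eta\tau/2 .$$

By (7),

$$\sum_j\alpha_j\|z_j\|_1\le\frac{2|Y|}{\theta}\le\frac{8dL}{\eta\tau}.\tag{9}$$

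For $z\in\mathbb Z^Y$ let $F_\tau(z)$ be the set of all $c\in U$ with $\max_r(\theta\Lambda z)(c,r)>(1+\eta/2)\tau$. Then $F_\tau(0)=\emptyset$, and (6) implies

$$\{c:g_j(c)>(1+\eta)\tau\}\ \subseteq\ F_\tau(z_j)\ \subseteq\ \{c:g_j(c)>\tau\}.\tag{10}$$

We will bound the following quantity from both sides:

$$\Phi(\tau)=\sum_j\ \sum_{c\in F_\tau(z_j)}\mathbb E\big(a_j(\chi_c-\eta)\big).$$

*Step 3: $\Phi$ is large on average.* Let $\tilde g_j(c)$ be the fraction of the $T$ thresholds for which $c\in F_\tau(z_j)$. From (10) and $g_j\le1$ we get

$$0\le g_j(c)-\tilde g_j(c)\le\eta g_j(c)+1/T .$$

Also $|\mathbb E(a_j(\chi_c-\eta))|\le2\alpha_j$. Thus (7) and (8) give, for every $c\in U$,

$$\sum_j\tilde g_j(c)\,\mathbb E\big(a_j(\chi_c-\eta)\big)\ \ge\ 4\eta-\frac\eta2-2\Big(\frac\eta2+\frac{qn}{T}\Big)\ \ge\ \eta .$$

Summing over $c$, we obtain

$$\frac1T\sum_\tau\Phi(\tau)\ge\eta N .\tag{11}$$

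*Step 4: An upper bound on $\Phi$.* Fix $\tau$ and merge the terms that have the same description. That is, for each $z$ occurring among the $z_j$, put

$$\bar a_z=\sum_{j:\,z_j=z}a_j,\qquad\bar\alpha_z=\mathbb E\,\bar a_z,\qquad S_z=\{c\in U:\mathbb E(\bar a_z\chi_c)>\eta\bar\alpha_z\}.$$

The contribution of a pair $(z,c)$ to $\Phi(\tau)$ is at most $\bar\alpha_z$. It is nonpositive unless $z\neq0$ and $c\in S_z$. Therefore

$$\Phi(\tau)\le\sum_{z\ne0}\bar\alpha_z|S_z| .$$

By (7) we have $0\le\bar a_z\le qn$, so Lemma 11 gives

$$|\Gamma(S_z)|\le2q\eta^{-2}\ln(qn/\bar\alpha_z).$$

At most $M$ vectors $z$ occur. Those with $\bar\alpha_z<\eta/(2M)$ contribute at most $\eta N/2$ in total. All others have $|\Gamma(S_z)|\le s'$, and hence $|S_z|\le\kappa|\Gamma(S_z)|$. It follows that

$$\Phi(\tau)\le\frac{\eta N}2+2q\eta^{-2}\kappa\sum_{z\ne0}\bar\alpha_z\ln\frac{qn}{\bar\alpha_z}.\tag{12}$$

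Let $w_z=(4qn)^{-\|z\|_1}$. At most $(2qn)^t$ vectors in $\mathbb Z^Y$ have $\ell_1$-norm $t$, so $\sum_{z\ne0}w_z\le1$. The inequality $\ln u\le u$ with $u=w_z/\bar\alpha_z$ gives $\bar\alpha_z\ln(1/\bar\alpha_z)\le\bar\alpha_z\ln(1/w_z)+w_z$. Using $\|z\|_1\ge1$ and then (9), we find

$$\sum_{z\ne0}\bar\alpha_z\ln\frac{qn}{\bar\alpha_z}\ \le\ 1+2\ln(4qn)\sum_z\bar\alpha_z\|z\|_1\ =\ O\!\left(\frac{d\log^{3/2}n}{\tau}\right).$$

Insert this into (12) and average over $\tau$. The average of $1/\tau$ is $\sum_{i\le T}1/i=O(\log n)$. Comparing with (11) gives $\eta N/2=O(\kappa d\log^{5/2}n)$. □

**Theorem 5 (Variables versus inequalities)** *Fix $q\ge2$. Let $G$ be anchored, with at most $q$ eligible rooms per course, and let $M\ge4^qn^2$. Then*

$$\operatorname{aux}(G,M)=O\big(\operatorname{blk}(G,\log M)\big)\qquad\text{and}\qquad\operatorname{aux}(G,M)+m=\Omega\!\left(\frac{\operatorname{blk}(G,\log M)}{\log^{7/2}n}\right).$$

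*The upper bound also holds if $G$ is not anchored.*

**Proof:** Let $s=\frac12\log M$. Then $s\ge q$ and $n2^{s+1}\le M$. Lemmas 1 and 2 give the upper bound.

For the lower bound let $k=\operatorname{aux}(G,M)$. Start with $U=\mathcal D$, and repeatedly remove a block $U'$ supplied by Lemma 4. Charge its cost $|\Gamma(U')|$ evenly to its courses. Each of them pays at most $K/|U|$, where $K=O((k+m)\log^{5/2}n)$.

List the courses in their order of removal. The $i$-th course from the end pays at most $K/i$, so the total cost is $O(K\log n)$. All blocks have $O(\log M)$ rooms. By Lemma 2, reducing this size to $\log M$ loses only a constant factor. □

### 3.3 Two Eligible Rooms

For $q=2$ the flexible courses are the edges of a multigraph on $\mathcal R$. Let $\delta(B)$ be the set of edges with exactly one end in $B$. For $F\subseteq\mathcal D$ let $\rho(F)$ be the number of edges in a spanning forest of $F$. For uniformly random $B$, the edges of a forest lie in $\delta(B)$ independently, each with probability $1/2$. Thus

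$$\Pr\big(F\subseteq\delta(B)\big)\le2^{-\rho(F)},\qquad\rho(F)\ge|\Gamma(F)|/2 .\tag{13}$$

**Lemma 6 (A partition from random cuts)** *Let $q=2$. Let $G$ be anchored, with $N$ flexible courses and a $(k,M)$-formulation, where $M\ge4$. Put $\gamma=\frac12-\frac1M$. Then $\mathcal D$ has a partition into $h<k+m$ nonempty blocks $U_i$, each with at most $4\log M$ rooms, such that*

$$\sum_{i=1}^h\rho(U_i)\le\log\binom Nh+h\log\frac1\gamma .\tag{14}$$

**Proof:** Order the two rooms $r,r'$ of each $c\in\mathcal D$, and put $v_j(c)=b_j(c,r)-b_j(c,r')$, with $b_j$ from Lemma 3. Let $F_j$ be the support of $v_j$. Let $V$ be the span of the $v_j$, and let $h=\dim V<k+m$.

By (5), $a_j(B)>0$ implies $F_j\subseteq\delta(B)$. Also $\sum_ja_j(B)v_j(c)=\pm1$ for $c\in\delta(B)$. So every cut is the union of the sets $F_j$ contained in it.

Call $B$ *good* if every $F_j\subseteq\delta(B)$ has at most $4\log M$ rooms. By (13), a random $B$ fails to be good with probability at most $M\cdot M^{-2}$. Hence, for each $c\in\mathcal D$, the probability that $B$ is good and $c\in\delta(B)$ is at least $\gamma$.

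We build the partition at random. Put $H_0=\mathcal D$. As long as $H_{i-1}\ne\emptyset$, do the following, breaking all ties by a fixed rule.

1. Choose $c_i\in H_{i-1}$ uniformly.
2. Choose $B_i$ uniformly among the good sets with $c_i\in\delta(B_i)$. Take $j$ with $c_i\in F_j\subseteq\delta(B_i)$.
3. Among the $v\in V$ with $v(c_i)\ne0$ and $\operatorname{supp}(v)\cap H_{i-1}\subseteq F_j$, take one for which $U_i=\operatorname{supp}(v)\cap H_{i-1}$ is inclusion minimal. Put $H_i=H_{i-1}\setminus U_i$.

Every $U_i$ lies in $\delta(B_i)$ and has at most $4\log M$ rooms.

We claim that the sequence of the $c_i$ alone determines the partition. Consider the matroid on $\mathcal D$ represented by the coordinate functionals on $V$. It has rank $h$ and no loops. Each $H_i$ is an intersection of zero sets of vectors in $V$, and so it is a flat.

The vectors of $V|_{H_{i-1}}$ which vanish on $H_i$ form a space of dimension one. Otherwise this space would contain a nonzero vector vanishing at $c_i$. Subtracting a suitable multiple of it from $v$ would contradict the minimality of $U_i$. So each round lowers the rank by exactly one. There are therefore $h$ rounds, and $H_{i-1}$ is the closure of $\{c_i,\dots,c_h\}$. This proves the claim, and it shows that $|H_{i-1}|\ge h-i+1$.

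Fix a sequence $(c_1,\dots,c_h)$ that can occur. For it to occur, round $i$ must choose $c_i$, and then a set $B_i$ whose cut contains the block $U_i$ determined by the sequence. By (13), the probability of the sequence is at most

$$\prod_{i=1}^h\frac{2^{-\rho(U_i)}}{\gamma\,|H_{i-1}|}\ \le\ \frac{2^{-\sum_i\rho(U_i)}}{\gamma^h\,h!}.$$

There are at most $h!\binom Nh$ sequences, so one of them has probability at least the reciprocal of this number. Its partition satisfies (14). □

**Theorem 7 (Two eligible rooms)** *Let $G$ be anchored, with at most two eligible rooms per course, and let $M\ge16n^2$. Then*

$$\operatorname{aux}(G,M)+m=\Omega\!\left(\frac{\operatorname{blk}(G,\log M)}{\log\log M}\right).$$

**Proof:** We may assume that no two flexible courses have the same rooms. Deleting a duplicate does not change the block number, and setting its variable to zero gives a formulation of the smaller instance.

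Let $\beta=\operatorname{blk}(G,4\log M)$. Take $h$ from Lemma 6 and put $t=N/h\ge1$. From (13), (14), and $\gamma\ge1/4$ we get

$$\beta\le2h\big(\log(et)+2\big)\le2h\log(11t).$$

A block with $u\le4\log M$ rooms has at most $u^2/2\le2u\log M$ courses, so $N\le2\beta\log M$. Hence

$$t\le4\log M\cdot\log(11t)\le16\sqrt t\,\log M,$$

that is, $t\le256\log^2M$. Thus $\beta=O(h\log\log M)$, and Lemma 2 completes the proof. □

## 4 Consequences

The theorems reduce the question to the density of small sets of rooms. We first determine the worst case.

**Corollary 8 (The worst case)** *Fix $q\ge2$, and let $m\le N\le m^q$ and $4^qn^2\le M\le2^m$. Put $\mu=\min\{N,\ m^q/(\log M)^{q-1}\}$.*

*(i) Every instance with $m$ rooms, $N$ flexible courses, and at most $q$ eligible rooms per course has $\operatorname{aux}(G,M)=O(\mu)$.*

*(ii) Give $N$ courses independent uniformly random $q$-sets of rooms, and add one course $c_r$ with $\Gamma(c_r)=\{r\}$ for each room $r$. With probability tending to one as $m\to\infty$, we have $\operatorname{aux}(G,M)+m=\Omega(\mu/\log^{9/2}m)$ for all $M$ in the stated range.*

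**Proof:** Let $s=\log M$. Blocks consisting of single courses show that $\operatorname{blk}(G,s)\le qN$. Lemma 2 and $\operatorname{blk}(G,m)\le m$ show that $\operatorname{blk}(G,s)=O(m^q/s^{q-1})$. Theorem 5 now gives (i).

For (ii), consider a fixed set of $u$ rooms. The number of flexible courses with all their rooms in this set is binomial, with mean at most $N(u/m)^q$. A binomial variable reaches a value $t$ of at least six times its mean with probability at most $2^{-t}$. Take $t=6N(u/m)^q+2u\log m$. The probability that some set of rooms reaches its bound is at most $\sum_{u\ge1}m^um^{-2u}=o(1)$.

If no set does, every block $U$ with at most $s$ rooms satisfies

$$|U|/|\Gamma(U)|\le6Ns^{q-1}/m^q+2\log m .$$

Then $\operatorname{blk}(G,s)=\Omega(\mu/\log m)$, and Theorem 5 applies. □

For sparse instances with two rooms per course, Lemma 6 loses only a constant factor.

**Corollary 9 (A fifth of the room variables must stay)** *There is $\varepsilon>0$ such that for all large $m$ there is an anchored instance with $m$ rooms, $m$ one-room courses, and $N$ two-room courses, where $99m\le N\le100m$, with*

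$$\operatorname{aux}(G,2^{\varepsilon m})\ge N/5 .$$

*For this instance, (1) has $N$ auxiliary variables and $O(m)$ inequalities, while (2) has no auxiliary variables and $2^m+O(m)$ inequalities.*

**Proof:** Choose $100m$ pairs of rooms independently and uniformly as edges. For $u\le m/(100e)$, the probability that some $u$ rooms span more than $1.01u$ edges is at most

$$\Big(\frac{em}u\Big)^u\Big(\frac{100eu}m\Big)^{1.01u}=\Big(C\,(u/m)^{0.01}\Big)^u,$$

where $C$ is an absolute constant. For small enough $\varepsilon>0$, the sum of these bounds over $u\le4\varepsilon m$ tends to zero. The expected number of cycles of length at most $100$, including pairs of parallel edges, is bounded independently of $m$.

Fix an outcome which has no such dense set and at most $m$ such cycles. Delete one edge from each of these cycles, and add the courses $c_r$. The number $N$ of remaining edges is at least $99m$.

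A connected subgraph on $u\le4\varepsilon m$ rooms is either a tree, or it has $u\ge101$ and at most $1.01u\le1.03(u-1)$ edges. Hence $\rho(U)\ge|U|/1.03$ whenever $|\Gamma(U)|\le4\varepsilon m$.

Apply Lemma 6 with $M=2^{\varepsilon m}$, and put $\xi=h/N$. For large $m$ we have $\log(1/\gamma)\le1.01$. With the binary entropy function $H$, inequality (14) gives

$$0.97<1/1.03\le H(\xi)+1.01\,\xi .$$

The right-hand side increases on $[0,1/2]$ and is less than $0.969$ at $\xi=0.215$. So $h>0.215N$, and $k>h-m>N/5$. □

## 5 Discussion

For anchored instances with a bounded number of eligible rooms per course, large savings in room variables have essentially one source, namely many courses that compete for the same $O(\log M)$ rooms. Up to the stated factors and the additive term $m$, auxiliary variables without a combinatorial meaning give no further advantage. The same holds for variables shared between periods, because $G$ may be the union of the graphs of all periods and the block number is additive over components.

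Our lower bounds concern exact descriptions of the room constraints on their own, which is the strength sought in [12]. They do not cover weaker relaxations with the same integer points, or formulations that exploit the time conflicts. They are asymptotic, and they do not contradict the good behavior reported for practical data.

Three questions remain. We do not know whether the logarithmic factors in Theorems 5 and 7 can be replaced by constants. We do not know whether anchoring is needed. Finally, our constants grow at least exponentially in $q$, and the right parameter for courses with many eligible rooms is open.

## A Auxiliary Results

The first lemma uses the row selection of [13]. The second is Chang's lemma [5], proved as in [9] and stated in terms of rooms.

**Lemma 10** *Let $V\subseteq\mathbb R^I$ be a nonzero subspace of dimension at most $d$. There are a set $Y\subseteq I$ with $|Y|\le2d$ and a linear map $\Lambda:\mathbb R^Y\to\mathbb R^I$ with the following property. For all $v\in V$ and $\theta>0$, some $z\in\mathbb Z^Y$ satisfies*

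$$\|z\|_1\le2\,\|v|_Y\|_1/\theta\qquad\text{and}\qquad\|v-\theta\Lambda z\|_\infty\le\theta\sqrt{\ln(2|I|)} .$$

**Proof:** We may assume that $\dim V=d$. We first find $Y$ and $\Lambda$ such that $\Lambda(v|_Y)=v$ for all $v\in V$, and every row of $\Lambda$ has Euclidean norm at most one. If $|I|\le2d$, take $Y=I$ and the identity.

Otherwise, let the columns of a matrix $A$ form a basis of $V$, and write $D(S)=\det(A_S^\top A_S)$ for a set $S$ of rows. Choose $Y$ of size $2d$ with maximum $D(Y)$, and put $\Lambda=A(A_Y^\top A_Y)^{-1}A_Y^\top$. The squared norm of row $i$ of $\Lambda$ is $\ell_i=A_i(A_Y^\top A_Y)^{-1}A_i^\top$.

For $i\in Y$, the number $\ell_i$ is a diagonal entry of an orthogonal projection, so $\ell_i\le1$. For $i\notin Y$ let $S=Y\cup\{i\}$. Then $D(S)=(1+\ell_i)D(Y)$, and the Cauchy–Binet formula gives

$$(d+1)D(S)=\sum_{i'\in S}D(S\setminus\{i'\})\le(2d+1)D(Y).$$

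Hence $\ell_i\le1$ in this case as well.

Now round each $v(y)/\theta$, $y\in Y$, independently to a neighboring integer $z_y$, preserving its expectation. Then $\mathbb E\|z\|_1=\|v|_Y\|_1/\theta$. By Markov's inequality, the first bound fails with probability less than $1/2$. By Hoeffding's inequality, a given coordinate violates the second bound with probability at most $2\exp(-2\ln(2|I|))=1/(2|I|^2)$. So some outcome satisfies both bounds. □

**Lemma 11** *Let $B\subseteq\mathcal R$ be uniformly random, and let $a:2^{\mathcal R}\to[0,K]$ have mean $\alpha>0$. Let $\eta>0$, and let $S$ be a set of courses with $|\mathbb E(a\chi_c)|\ge\eta\alpha$ for all $c\in S$, where $\chi_c(B)=-(-1)^{|\Gamma(c)\setminus B|}$. Then*

$$|\Gamma(S)|\le2q\eta^{-2}\ln(K/\alpha).$$

**Proof:** Choose $c_1,\dots,c_t\in S$ such that the incidence vectors of the sets $\Gamma(c_i)$ form a basis, over $\mathbb F_2$, of the span of all $\Gamma(c)$, $c\in S$. Every room of $\Gamma(S)$ lies in some $\Gamma(c_i)$. Thus $|\Gamma(S)|\le qt$.

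Let $\nu$ be the distribution with density $a/\alpha$. Its relative entropy with respect to the uniform distribution is at most $\ln(K/\alpha)$. Under the uniform distribution, $\chi_{c_1},\dots,\chi_{c_t}$ are independent unbiased signs. Under $\nu$, each of them has mean at least $\eta$ in absolute value, and hence relative entropy at least $\eta^2/2$ by Pinsker's inequality.

Relative entropy does not increase under a map, and it is superadditive when the reference measure is a product. Therefore $t\eta^2/2\le\ln(K/\alpha)$. □
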